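# Powers, Logarithms, and Density Problems for Networks with Polynomial Units

Claude

*Autonomous unpublished manuscript*

For every real polynomial $p$ we determine all $\sigma\in C(\mathbb R)$ for which the translates and dilates of $\sigma(p)$ fail to span a dense subspace of $C(\mathbb R^d)$. After a polynomial change of variable, these functions are made up of rational powers and logarithms with a single centre. We derive this from a theorem on arbitrary homogeneous equations with constant coefficients, which also applies when only scalar dilations are permitted. The results answer questions of Pinkus.

## 1. Introduction

Fix a real polynomial $p$ in $d\ge2$ variables. Which $\sigma\in C(\mathbb R)$ make
$$\operatorname{span}\{\sigma(p(a_1x_1-b_1,\dots,a_dx_d-b_d)):a,b\in\mathbb R^d\}$$
dense in $C(\mathbb R^d)$, in the sense of locally uniform convergence? This is the density problem for a network with one hidden layer whose units evaluate $p$ before applying the activation $\sigma$. For $p=x_1+\dots+x_d$ the only exceptions are the polynomials, by Leshno, Lin, Pinkus, Schocken [9]. For $p=x_1\cdots x_d$, the model of Lenze [8], Pinkus [11] found that logarithmic exceptions also occur. He then asked three questions.

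1. For a given $p$, exactly which $\sigma$ are exceptional?
2. Which $\sigma$ are exceptional for some $p$?
3. For which $p$ are polynomials the only exceptions?

We answer the first question in Theorem 6 and the second in Theorem 10. Theorem 11 answers the third for every $p$ that is not a non-linear polynomial in another polynomial, the case to which Theorem 6 reduces the classification.

The underlying result, Theorem 2, is not tied to the coordinate axes. It shows that the possible exceptions hardly change if we require $a_1=\dots=a_d$. For instance, if just one level surface of $p$ has non-zero Gaussian curvature at one point, then the logistic function, $\tanh$, the Gaussian and the sine all give density with translations and scalar dilations alone.

## 2. Preliminaries and History

For $f\in C(\mathbb R^d)$ put
$$\mathcal M_f=\overline{\operatorname{span}}\{f(a_1x_1-b_1,\dots,a_dx_d-b_d):a,b\in\mathbb R^d\},$$
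$$\mathcal G_f=\overline{\operatorname{span}}\{f(\lambda x-b):\lambda\in\mathbb R,\ b\in\mathbb R^d\}.$$
Thus $\mathcal M_f$ is the closed translation and dilation invariant (TDI) subspace generated by $f$. We write $D_j=\partial/\partial x_j$ and $[d]=\{1,\dots,d\}$. For $U\subseteq[d]$ we set $D^U=\prod_{j\in U}D_j$, with $D^\emptyset$ the identity. Derivatives of non-smooth functions are taken in the weak sense.

**Theorem 1** (Schwartz [15], Pinkus [11]). *Let $f\in C(\mathbb R^d)$.*

(a) *$\mathcal G_f\ne C(\mathbb R^d)$ exactly when $P(D)f=0$ for some non-zero homogeneous polynomial $P$.*

(b) *$\mathcal M_f\ne C(\mathbb R^d)$ exactly when $(D^{[d]})^rf=0$ for some $r\ge1$.*

For $f=\sigma(p)$ these conditions were resolved in [11] for the sum and the product of the variables and, with scalar dilations, for the sum of their squares. In each case a symmetry of $p$ leads to an equation in one variable that can be solved explicitly. We know of no earlier classification for general $p$. Pinkus and Wajnryb [12, 13] studied general polynomials, but allowed $\sigma$ to range over all of $C(\mathbb R)$.

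We call $p$ *non-degenerate* if $P(\nabla p)\not\equiv0$ for every non-zero homogeneous $P$. This holds if the Hessian determinant of $p$ is not identically zero. It also holds if some level surface has a point of non-zero Gaussian curvature, since the normal directions then fill an open set. Polynomials without such a point are studied by Fox [5] and Lin [10]. Some assumption of this kind is needed for scalar dilations: if $p=x_1x_4^2+x_2x_4x_5+x_3x_5^2$, then $(D_1D_3-D_2^2)\sigma(p)=0$ for every $\sigma$. For $\mathcal M_{\sigma(p)}$ we need only assume that $p$ depends on all its variables. If it does not, every $\sigma$ is exceptional.

A non-constant polynomial is *composite* if it equals $q\circ h$ for complex polynomials $q,h$, with $q$ univariate of degree at least two. Every non-constant real $p$ can be written as
$$p=q\circ h,\qquad q,h\text{ real},\quad h\text{ non-composite}.\tag{1}$$
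To see that $h$ may be taken real, normalize it to have constant term $0$ and leading coefficient $1$ in a graded monomial order. With $n=\deg q$, the polynomial $h^n-\bar h^n$ has degree at most $(n-1)\deg h$, and this forces $h=\bar h$. Throughout, $J$ denotes the unbounded interval $h(\mathbb R^d)$.

Besides the Fuchs theory of regular singular points, we use the following classical facts.

* (F1) If $h$ is non-composite, then $h-t$ is irreducible over $\mathbb C$ for all but finitely many $t\in\mathbb C$ (Bertini–Krull; see [3] and [14, Theorem 37]).
* (F2) An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros [2, Theorem 4.5.1].
* (F3) Let $A\subseteq R$ be integral domains, with $R$ finitely generated over $A$. There is a non-zero $u\in A$ such that every homomorphism of $A$ into an algebraically closed field which does not annihilate $u$ extends to $R$ [1, Proposition 5.23].
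* (F4) An irreducible polynomial over $\mathbb Q$ that splits into linear factors modulo all large primes is linear (Kronecker; see [4]).

## 3. Solutions Which Are Functions of a Polynomial

Let $P$ be homogeneous. We call $c\in\mathbb C$ a *characteristic value* of $h$ for $P$ if $P(\nabla h)$ vanishes on the whole complex hypersurface $\{h=c\}$.

**Theorem 2.** *Let $h$ be real and non-composite. Let $P$ be real and homogeneous of degree $m\ge1$, with $P(\nabla h)\not\equiv0$. Then $h$ has at most one characteristic value, and this value is real. Denote it by $c$; if there is none, let $c$ be any real number.*

*Suppose $\tau\in C(J)$ and $P(D)\tau(h)=0$. Let $I\subseteq J\setminus\{c\}$ be an open interval such that $h-t$ is irreducible over $\mathbb C$ for all $t\in I$. Then on $I$ the function $\tau$ is a finite linear combination of*
$$|t-c|^\beta(\ln|t-c|)^k,\qquad \beta\in\mathbb Q,\ k\in\mathbb Z_+.\tag{2}$$

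*Remark 1.* By (F1), finitely many such intervals cover all but finitely many points of $J$. A function that has this form for two different centres is a polynomial, because the second representation continues it holomorphically to the first centre.

*Remark 2.* The theorem is false for rational $h$. Let $h$ be the cross-ratio of the four numbers $2j+(1+x_j^2)^{-1}$, $j=1,\dots,4$, taken with values in $(0,1)$, and let $\tau$ be the Rogers dilogarithm. The five-term relation writes $\tau(h)$ as a sum of functions of three variables, so $D^{[4]}\tau(h)=0$.

The proof has three parts. We first limit the number of characteristic values, then pass to ordinary differential equations, and finally determine the nature of their singular points.

**Lemma 3.** *Let $h\in\mathbb C[x]$ be non-constant and let $P$ be homogeneous of degree $m\ge1$, with $P(\nabla h)\not\equiv0$. Then $h$ has at most one characteristic value.*

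*Proof.* We work on a curve along which the direction of $\nabla h$ is constant, and recover its points from the support function of the level surfaces.

Let $E_0\subset\mathbb C(x)$ be the field generated over $\mathbb C$ by the ratios of directional derivatives of $h$. Let $n-1$ be its transcendence degree, so that $1\le n\le d$. After a generic linear change of coordinates the following hold:

* $\lambda=D_1h$ is not zero;
* with $\xi_j=D_jh/\lambda$, the elements $\xi_2,\dots,\xi_n$ form a transcendence basis of $E_0$;
* $x_{n+1},\dots,x_d$ are algebraically independent over $E_0$.

Indeed, each condition can be met by permuting the coordinates, and each is Zariski open by the Jacobian criterion.

Put $E=E_0(x_{n+1},\dots,x_d)$. Then $\mathbb C(x)$ is a function field of one variable over $E$. Each of its places gives an $E$-embedding into the field $\bar E((z))$ of formal Laurent series over the algebraic closure of $E$. Let $v$ denote the order in $z$, and let a prime denote $d/dz$.

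For $2\le j\le n$, let $\delta_j$ be the derivation $\partial/\partial\xi_j$ of $\bar E$ relative to the transcendence basis $\xi_2,\dots,\xi_n,x_{n+1},\dots,x_d$. Apply it to series coefficientwise. All these derivations, including $d/dz$, annihilate $x_{n+1},\dots,x_d$. With $s=\sum_{j\le n}\xi_jx_j$, the chain rule therefore gives
$$h'=\lambda s',\qquad x_j=\delta_js-\frac{\delta_jh}{\lambda}\quad(2\le j\le n),\qquad x_1=s-\sum_{j=2}^n\xi_jx_j.\tag{3}$$

First, $v(h)\ge0$ implies $v(\lambda)\ge0$. Otherwise $1/\lambda$ is regular, and (3) shows in turn that $s'$, $s$ and all the $x_j$ are regular. But $\lambda$ is a polynomial in the $x_j$.

It follows that $h$ is transcendental over $E$. For if $h$ were algebraic, then $\lambda$ would have no poles and would be algebraic too. By (3), so would $s$ and every $x_j$, which is impossible.

Now take a pole of $h$, or a zero of $h-c$ with $c$ characteristic. Choose $z$ so that $h=z^{-e}$ or $h=c+z^e$, respectively, with $e>0$. Then $\delta_jh=0$. Let $a$ be the least non-zero exponent occurring in $s$. By (3), no smaller non-zero exponent occurs in any $x_j$.

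At a pole of $h$ some $x_j$ has a pole. Hence $a<0$ and
$$v(\lambda)=-e-a>v(h).\tag{4}$$
At a zero of $h-c$ we have $v(\lambda)=e-a$, and we claim that
$$2v(\lambda)\ge v(h-c).\tag{5}$$
This is clear if $a<0$. If $a>0$, then $x=x^0+O(z^a)$ with $x^0\in\bar E^d$ and $h(x^0)=c$. Since $h-c$ divides a power of $P(\nabla h)$, the series $P(\nabla h)=\lambda^mP(\xi)$ vanishes at $z=0$. Here $P(\xi)$ is a non-zero element of $E$, so $\lambda$ vanishes at $z=0$. As $\lambda$ is a polynomial in $x$, we get $v(\lambda)\ge a$. Adding this to $v(\lambda)=e-a$ proves (5).

Suppose $c_1\ne c_2$ were both characteristic. By the first observation, (4) and (5), the non-zero function
$$\frac{\lambda^2}{(h-c_1)(h-c_2)}$$
would have no poles and would vanish at each pole of $h$. This is a contradiction. ∎

For real $h$ and $P$ the characteristic value equals its conjugate. In the rest of this section we assume the hypotheses of Theorem 2 and take $c=0$.

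Let $x^\mu$ be the leading monomial of $h$, and let $x^\nu$ range over the monomials not divisible by $x^\mu$. Each monomial is the leading monomial of exactly one product $h^jx^\nu$. Hence every polynomial has a unique expansion $\sum_\nu a_\nu(h)x^\nu$. Moreover, no non-zero combination of the $x^\nu$ is divisible by any $h-t$. By the chain rule,
$$P(D)\tau(h)=\sum_{k=0}^mA_k(x)\tau^{(k)}(h)=\sum_\nu x^\nu(L_\nu\tau)(h),\qquad A_m=P(\nabla h).\tag{6}$$
The $A_k$ are polynomials, and the $L_\nu$ are finitely many ordinary differential operators with polynomial coefficients and order at most $m$.

**Lemma 4.** *On $I$ the function $\tau$ is analytic and satisfies $L_\nu\tau=0$ for every $\nu$. It continues analytically along every path in $\mathbb C\setminus\{0\}$.*

*Proof.* Let $t_0\in I$. Then $h-t_0$ is irreducible and changes sign, and $t_0$ is not characteristic. By (F2) there is a real point $x^0$ with $h(x^0)=t_0$ and $A_m(x^0)\ne0$. In particular $\nabla h(x^0)\ne0$.

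Take analytic coordinates $(t,y)$ near $x^0$ with $t=h$. The equation becomes $\sum A_k(t,y)\tau^{(k)}(t)=0$. Pairing with a test function of $t$ gives a continuous function of $y$, so the equation holds weakly in $t$ for each fixed $y$. Its coefficients are analytic and its leading coefficient does not vanish. Thus $\tau$ is analytic near $t_0$.

For $t\in I$, the polynomial $\sum_\nu x^\nu(L_\nu\tau)(t)$ vanishes on the real zeros of $h-t$. By (F2) it is divisible by $h-t$, and so it is zero.

Finally, if $t_1\in\mathbb C\setminus\{0\}$, then $A_m$ is not divisible by $h-t_1$. Hence in some $L_\nu$ the coefficient of the $m$th derivative is non-zero at $t_1$. Every common solution near $t_1$ therefore extends holomorphically to a fixed disc about $t_1$. ∎

Write $\partial=d/dt$, and let $L$ be the monic generator of the left ideal of $\mathbb C(t)[\partial]$ generated by the $L_\nu$.

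Katz [7] proved that an operator whose reductions modulo almost all primes have nilpotent curvature has regular singular points and rational exponents; see also Honda [6]. The new point in the next lemma is that the homogeneity of $P$ forces this nilpotence. We include the rest of their argument, which is short in our setting.

**Lemma 5.** *The points $0$ and $\infty$ are at worst regular singular points of $L$, with rational exponents.*

*Proof.* Put $\vartheta=t\partial$. Over any field, a non-zero formal differential operator $W$ with rational coefficients has an expansion
$$W=t^w\big(\chi_W(\vartheta)+t\chi_1(\vartheta)+\cdots\big),\qquad\chi_W\ne0.$$
The indicial polynomial $\chi_W$ satisfies
$$\deg\chi_W\le\operatorname{ord}W,\qquad\chi_{VW}(\vartheta)=\chi_V(\vartheta+w)\chi_W(\vartheta).\tag{7}$$
At infinity we expand in descending powers of $t$, and the argument is identical. By the criterion of Fuchs, we must show that $\deg\chi_L=\operatorname{ord}L$ and that the roots of $\chi_L$ are rational.

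Write $L_\nu=W_\nu L$. Consider the non-zero coefficients of $h$, $P$, $P(\nabla h)$ and $\chi_L$, and those of the numerators and denominators in $L$, $L_\nu$ and $W_\nu$. Let $R\subset\mathbb C$ be the ring generated by these numbers, their inverses, and the roots of $\chi_L$.

Take any homomorphism of $R$ into $\mathbb F=\bar{\mathbb F}_\ell$, with $\ell$ prime. Such homomorphisms exist by (F3). Apply it to all the data, keeping the same notation. Then $h$ remains non-constant and $P(\nabla h)$ remains non-zero. The order of $L$ is unchanged, and its indicial polynomial is the image of $\chi_L$, of the same degree.

On the $\mathbb F(x)$-vector space with basis $u_0,u_1,\dots$, define commuting operators by
$$D_i(fu_k)=(D_if)u_k+f\,(D_ih)u_{k+1}.$$
Thus $u_k$ plays the role of $\tau^{(k)}(h)$. For $W=\sum a_k\partial^k$ put $[W]=\sum a_k(h)u_k$. Since $D_i[W]=(D_ih)[\partial W]$, the span $N$ of the vectors $[\partial^jL]$, $j\ge0$, is invariant under every $D_i$. By (6) it contains $P(D)u_0$, and hence also $P(D)^\ell u_0$.

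In Faà di Bruno's formula for an $\ell$th derivative, all coefficients except the two extreme ones are divisible by $\ell$. Also $D_i^\ell$ vanishes on $\mathbb F(x)$. Together with Leibniz's rule this gives
$$D_i^\ell(fu_k)=f\,(D_ih)^\ell u_{k+\ell}.$$
If $P(\xi)=\sum_{|\gamma|=m}P_\gamma\xi^\gamma$, it follows that
$$P(D)^\ell u_0=\sum_{|\gamma|=m}P_\gamma^\ell D^{\ell\gamma}u_0=P(\nabla h)^\ell u_{\ell m}.$$
Thus $[\partial^{\ell m}]\in N$. Every non-zero element of $N$ involves some $u_k$ with $k\ge\operatorname{ord}L$. Division with remainder therefore yields $\partial^{\ell m}=WL$ for some $W\in\mathbb F(t)[\partial]$.

The indicial polynomial of $\partial^{\ell m}$ is $(\vartheta^\ell-\vartheta)^m$. By (7), $\deg\chi_L=\operatorname{ord}L$, and each root $\beta\in R$ of $\chi_L$ is mapped into the prime field $\mathbb F_\ell$.

This holds for every homomorphism as above. Apply (F3) to $\mathbb Z[\beta]\subseteq R$. If $\beta$ were transcendental, it could be mapped outside $\mathbb F_\ell$. So $\beta$ is algebraic, and for all large $\ell$ it can be mapped to any root of its minimal polynomial modulo $\ell$. All these roots lie in $\mathbb F_\ell$, and (F4) gives $\beta\in\mathbb Q$. ∎

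*Proof of Theorem 2.* By Lemma 4 the branches of $\tau$ on $\mathbb C\setminus\{0\}$ solve $L\tau=0$, and so they span a finite-dimensional space. Putting the monodromy in Jordan form gives a unique finite expansion
$$\tau(t)=\sum_{\alpha,k}f_{\alpha k}(t)\,t^\alpha(\log t)^k,\qquad0\le\operatorname{Re}\alpha<1,$$
with $f_{\alpha k}$ holomorphic on $\mathbb C\setminus\{0\}$. By Lemma 5 the $\alpha$ are rational and the $f_{\alpha k}$ are meromorphic at both $0$ and $\infty$. They are therefore Laurent polynomials. Restricting to $I$ and taking real parts completes the proof. ∎

## 4. TDI-Subspaces Generated by $\sigma(p)$

Let $p=q\circ h$ be as in (1), and assume that $p$ depends on all its variables. Then $P(\xi)=\xi_1\cdots\xi_d$ satisfies $P(\nabla h)\not\equiv0$. An irreducible polynomial divides one of its partial derivatives only if that derivative is zero. Hence $c$ is characteristic exactly when *each irreducible factor of $h-c$ is repeated or omits a variable*. If such a $c$ exists, we replace $h$ by $h-c$ and adjust $q$. From now on, no non-zero number is characteristic.

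Write
$$h=\pm F_1^{e_1}\cdots F_n^{e_n},$$
with the $F_i$ real, irreducible over $\mathbb R$, and pairwise non-proportional. Since $h$ is non-composite, $\gcd(e_1,\dots,e_n)=1$. Let $S_i\subseteq[d]$ be the set of variables occurring in $F_i$. For rational $\alpha\in[0,1)$ put
$$T_\alpha=\bigcup_{\alpha e_i\notin\mathbb Z}S_i,\qquad G_\alpha=\prod_{\alpha e_i\in\mathbb Z}F_i^{\alpha e_i},\qquad B_\alpha=\prod_{\alpha e_i\notin\mathbb Z}|F_i|^{\alpha e_i}.$$
Then $|h|^\alpha=|G_\alpha|B_\alpha$. Here $G_\alpha$ is a polynomial, and $B_\alpha$ involves only the variables in $T_\alpha$.

By a step function we mean one with finitely many jumps, and we ignore its values on finite sets. For $k\in\mathbb Z_+$, let $\mathcal E_{\alpha,k}$ be the space of step functions $\varepsilon$ on $J$ such that
$$D^U\big(\varepsilon(h)\operatorname{sgn}G_\alpha\big)=0\quad\text{for every}\quad U=[d]\setminus(T_\alpha\cup S_{i_1}\cup\dots\cup S_{i_k}).\tag{8}$$
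The indices $i_1,\dots,i_k$ may repeat. If one of these sets $U$ is empty, then $\mathcal E_{\alpha,k}=\{0\}$.

**Theorem 6.** *For $\sigma\in C(\mathbb R)$, conditions* (a) *and* (b) *are equivalent.*

(a) $\mathcal M_{\sigma(p)}\ne C(\mathbb R^d)$.

(b) *For all but finitely many $t\in J$ we have a finite expansion*
$$\sigma(q(t))=\sum_{\alpha,j,k}\varepsilon_{\alpha jk}(t)\,t^j|t|^\alpha(\ln|t|)^k,\tag{9}$$
*where $\alpha\in\mathbb Q\cap[0,1)$, $j,k\in\mathbb Z_+$, and $\varepsilon_{\alpha jk}\in\mathcal E_{\alpha,k}$.*

*Remark 3.* Proposition 9 will show that only finitely many $\mathcal E_{\alpha,k}$ are non-zero, and that each has dimension at most three. By Lemma 7, condition (8) says only that alternating sums over the vertices of almost every box in the variables $U$ vanish. So the exceptional $\sigma$ are read off from factorizations and sign patterns.

Let $Q_U$ be the space of locally integrable $f$ with $(D^U)^rf=0$ for some $r\ge1$. Let $\Delta_U^rf$ be the tensor product divided difference of order $r$ in each variable of $U$. We regard it as a function of the nodes and of the remaining variables.

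**Lemma 7.** (a) *For locally integrable $f$, we have $(D^U)^rf=0$ if and only if $\Delta^r_Uf=0$ almost everywhere.*

(b) *$Q_U\subseteq Q_{[d]}$, and $Q_U$ is closed under multiplication by polynomials. It is also closed under multiplication by functions of the variables outside $U$, provided the product is locally integrable.*

(c) *If $f\in Q_U$ is bounded, then $D^Uf=0$.*

*Proof.* For smooth $f$, part (a) follows from the integral formula for divided differences. Both conditions are translation invariant, so they pass from $f$ to its mollifications. They pass back because the mollifications converge almost everywhere and locally in $L^1$. Part (b) follows from Leibniz's rule and (a).

For (c), mollify, so that all derivatives of $f$ are bounded. If $g$ is one of them and $D_j^rg=0$, then $g$ is a bounded polynomial in $x_j$, so $D_jg=0$. Apply this to each $j\in U$ in turn. ∎

**Lemma 8.** *Let $\Phi_1,\dots,\Phi_N$ be pairwise non-proportional irreducible real polynomials with no zeros in an open ball. On this ball the functions*
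$$\prod_{l=1}^N|\Phi_l|^{\beta_l}(\ln|\Phi_l|)^{k_l},\qquad\beta\in[0,1)^N,\ k\in\mathbb Z_+^N,$$
*are linearly independent over the rational functions.*

*Proof.* We may assume that all $\Phi_l$ are positive on the ball, and that a given relation has polynomial coefficients. Over $\mathbb C$ the $\Phi_l$ are square-free and pairwise coprime. Continuation around a generic complex zero of $\Phi_l$ therefore adds $2\pi i$ to $\ln\Phi_l$ and leaves the other logarithms unchanged. At each point of the ball, the coefficients of the relation thus give a relation among the functions
$$\kappa\longmapsto\prod_l\Phi_l^{\beta_l}e^{2\pi i\beta_l\kappa_l}(\ln\Phi_l+2\pi i\kappa_l)^{k_l},\qquad\kappa\in\mathbb Z^N.$$
These exponential polynomials are linearly independent, so the coefficients vanish. ∎

*Proof of Theorem 6.* ((b) ⇒ (a)). Substitute $t=h$ in (9) and expand the powers of $\ln|h|=\sum e_i\ln|F_i|$. Each resulting term is a constant multiple of
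$$\big(\varepsilon(h)\operatorname{sgn}G_\alpha\big)\cdot h^jG_\alpha\cdot B_\alpha\prod_{l=1}^k\ln|F_{i_l}|.$$
Take $U$ as in (8). The first factor is bounded and lies in $Q_U$. The second is a polynomial. The third is locally integrable and independent of the variables in $U$. By Lemma 7(b), $\sigma(p)\in Q_{[d]}$, and Theorem 1 applies.

((a) ⇒ (b)). By Theorem 1, $(D^{[d]})^r\sigma(p)=0$ for some $r$. By Theorem 2 there is a finite set $Z$, containing $0$, such that on $J\setminus Z$
$$\sigma(q(t))=\sum_{\alpha,k}\rho_{\alpha k}(t)|t|^\alpha(\ln|t|)^k.$$
The sum is finite, $\alpha\in\mathbb Q\cap[0,1)$, and each $\rho_{\alpha k}$ is a Laurent polynomial on each component of $J\setminus Z$. Put $f_{\alpha k}=\rho_{\alpha k}(h)|G_\alpha|$.

We first separate the terms. Take independent nodes $x_{j0},\dots,x_{jr}$ in each variable. For $g\in\{0,\dots,r\}^d$ let
$$x^g=(x_{1g_1},\dots,x_{dg_d}),\qquad w_g=\prod_{j=1}^d\prod_{l\ne g_j}(x_{jg_j}-x_{jl})^{-1}.$$
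By Lemma 7(a),
$$\sum_g\sum_{\alpha,k}w_g\,f_{\alpha k}(x^g)\,B_\alpha(x^g)\Big(\sum_ie_i\ln|F_i(x^g)|\Big)^k=0.\tag{10}$$
Work on a ball in the space of nodes on which the nodes of each variable are distinct and no $h(x^g)$ lies in $Z$. Such balls cover almost all of that space. On each of them $w_gf_{\alpha k}(x^g)$ is a rational function.

As a polynomial in the nodes, $F_i(x^g)$ is irreducible and depends only on the pair $(i,g|_{S_i})$. Different pairs give non-proportional polynomials, so Lemma 8 applies to them. If $B_\alpha(x^g)$ and $B_{\alpha'}(x^{g'})$ have the same exponents modulo integers, then $(\alpha-\alpha')e_i\in\mathbb Z$ for all $i$. Hence $\alpha=\alpha'$. It follows that $g=g'$ on $T_\alpha$, and the two functions coincide.

Fix $\alpha,k,i_1,\dots,i_k$, and let $U$ be as in (8). The coefficient of $B_\alpha(x^0)\prod_l\ln|F_{i_l}(x^0)|$ in (10) is a positive constant times
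$$\sum_{g:\ g_j=0\text{ for }j\notin U}w_gf_{\alpha k}(x^g).$$
Up to a non-zero factor this is $\Delta_U^rf_{\alpha k}$. Thus
$$\Delta_U^rf_{\alpha k}=0\quad\text{almost everywhere}.\tag{11}$$
If $U=\emptyset$, then $\rho_{\alpha k}=0$. Assume from now on that $U\ne\emptyset$.

Next we exclude negative powers. Let $\rho$ be one of the Laurent polynomials making up $\rho_{\alpha k}$. Applying (11) in a small cube shows that $(D^U)^r$ annihilates the rational function $\rho(h)G_\alpha$. The rational functions annihilated by some power of $D^U$ form an $\mathbb R[x]$-module containing the polynomials. If $\rho$ had a pole, this module would contain $G_\alpha/h$.

Since $\alpha<1$, the polynomial $h/G_\alpha$ is divisible by every $F_i$. So $G_\alpha/h$ has negative degree in every variable. Each $D_j$ maps a non-zero rational function with this property to another such function. Hence no power of $D^U$ annihilates $G_\alpha/h$, and $\rho$ is a polynomial.

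We may now write $\rho_{\alpha k}(t)=\sum_{j\ge0}\varepsilon_j(t)t^j$ with step functions $\varepsilon_j$. Then
$$f_{\alpha k}=\sum_j\eta_j\cdot h^jG_\alpha,\qquad\eta_j=\varepsilon_j(h)\operatorname{sgn}G_\alpha,$$
and $f_{\alpha k}\in Q_U$ by (11).

Suppose that $\sum\eta_j\phi_j\in Q_U$ for some polynomials $\phi_j$. Then also $\sum\eta_jx_i\phi_j\in Q_U$ and $\sum\eta_jD_i\phi_j\in Q_U$. The latter holds by Lemma 7(a), since this function is the almost everywhere limit of difference quotients of $\sum\eta_j\phi_j$. Consequently
$$\sum_j\eta_j\,\Lambda(h^jG_\alpha)\in Q_U$$
for every differential operator $\Lambda$ with polynomial coefficients.

Every linear map on the polynomials of bounded degree is induced by such an operator, and the polynomials $h^jG_\alpha$ are linearly independent. We can therefore send one of them to $1$ and the others to $0$. This shows that each $\eta_j$ lies in $Q_U$. By Lemma 7(c), $D^U\eta_j=0$. As $U$ was any of the sets in (8), we obtain $\varepsilon_j\in\mathcal E_{\alpha,k}$. ∎

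**Proposition 9.** (a) *$\mathcal E_{\alpha,k}=\{0\}$ unless $k<d$ and $\alpha e_i\in\mathbb Z$ for some $i$.*

(b) *At most one interior point $b$ of $J$ satisfies $D^{[d]}\operatorname{sgn}(h-b)=0$. If it exists, $h-b$ is reducible over $\mathbb C$.*

(c) *Functions in $\mathcal E_{\alpha,k}$ can jump only at $0$ and $b$. Functions in $\mathcal E_{0,k}$ can jump only at $b$.*

*Proof.* (a) In the excluded cases one of the sets $U$ in (8) is empty.

(b) Suppose $b_1<b_2$ are two such points, and let $\psi$ be the indicator of $\{b_1<h<b_2\}$. By Lemma 7(a), the alternating sum of $\psi$ over the vertices of almost every axis-parallel box is zero.

Choose $x$ with $\psi(x)=1$ such that $h$ is non-constant on each axis-parallel line through $x$. For generic $y$, consider the box with opposite vertices $x$ and $x+sy$. At each vertex other than $x$, the value of $h$ is a non-constant polynomial in $s$. For large $s$ the alternating sum is therefore $\pm1$, for this box and all nearby ones. This is a contradiction.

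If $h-b$ were irreducible, then $b$ would not be characteristic. Since $|h-b|\in Q_{[d]}$, Theorem 2 would make $|t-b|$ analytic at $b$.

(c) Let $\varepsilon\in\mathcal E_{\alpha,k}$ jump at $t_0$, where $t_0\ne0$ or $\alpha=0$. Take any $U$ from (8); it is non-empty. Near $\{h=t_0\}$ the function $\operatorname{sgn}G_\alpha$ is locally constant and non-zero, so $D^U\operatorname{sgn}(h-t_0)=0$ there. Away from this set the same equation is trivial. Hence $t_0=b$. ∎

## 5. Applications to Neural Network Models

We begin with the second question, for both kinds of dilation. Only the values of $\sigma$ on the range of $p$ matter, and this range may be a half-line. The answer therefore concerns the behaviour of $\sigma$ at one end of the real axis.

**Theorem 10.** *Let $\sigma\in C(\mathbb R)$.*

(a) *We have $\mathcal M_{\sigma(p)}\ne C(\mathbb R^d)$ for some $d$ and some $p$ depending on all its variables if and only if, for some non-constant real polynomial $q$, the function $\sigma(q(t))$ is a polynomial in $t$ and $\ln t$ for all large $t$.*

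(b) *We have $\mathcal G_{\sigma(p)}\ne C(\mathbb R^d)$ for some $d$ and some non-degenerate $p$ if and only if, for some non-constant real polynomial $q$, the function $\sigma(q(t))$ is a polynomial in $t$, $1/t$ and $\ln t$ for all large $t$.*

*Proof.* (⇒) Write $p$ as in (1). In (b), take a real $P$ from Theorem 1; then $P(\nabla h)\not\equiv0$. After translating $h$ and possibly changing its sign, we may assume that $c=0$ and that $J$ contains all large $t$. By Theorem 2, $\sigma(q(t))$ is eventually a finite combination of the functions $t^\beta(\ln t)^k$ with $\beta$ rational. In (a), Theorem 6 gives $\beta\ge0$. Now replace $q(t)$ by $q(t^N)$, where $N$ is a common denominator of the exponents.

(⇐) Let $k$ be the degree in $\ln t$, and let $M$ be a large constant.

For (a), take $d=k+2$, $h=M\prod_{j=1}^d(1+x_j^2)$ and $p=q\circ h$. After expanding the logarithms, each term of $\sigma(p)$ is a polynomial in at least one variable. So $\sigma(p)\in Q_{[d]}$.

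For (b), let $N\ge1$ bound the degree in $1/t$, and put $n=2N+2$. Let $X$ be a real skew-symmetric $n\times n$ matrix, with entries $x_{ij}$, $i<j$, as variables. Put $g(X)=\det(I_n+X)$. Unitary diagonalization gives $g\ge1$ and
$$\frac1{g(X)}=\pi^{-n}\int_{\mathbb C^n}\exp\Big(-|z|^2-\sum_{i<j}x_{ij}(\bar z_iz_j-\bar z_jz_i)\Big)\,dz,$$
where $dz$ is Lebesgue measure. The matrix $(\bar z_iz_j-\bar z_jz_i)$ has rank at most two. For $1\le s\le N$, the function $g^{-s}$ is thus an integral of exponentials whose frequencies are skew-symmetric matrices of rank at most $2s<n$. Their Pfaffians vanish, so $\operatorname{Pf}(D)g^{-s}=0$. The non-negative powers of $g$ are polynomials, and each is annihilated by a power of $\operatorname{Pf}(D)$.

Take independent matrices $X_0,\dots,X_k$, and put $h=Mg(X_0)\cdots g(X_k)$ and $p=q\circ h$. Each term in the expansion of $\sigma(p)$ is, for some $l$, a power $g(X_l)^s$ with $s\ge-N$ times a function of the other matrices. Hence a power of $\prod_l\operatorname{Pf}(D_{X_l})$ annihilates $\sigma(p)$. Finally, $g=1+\sum_{i<j}x_{ij}^2+\cdots$, so $h$ has non-singular Hessian at the origin. Thus $h$, and with it $p$, is non-degenerate. ∎

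*Remark 4.* A non-zero polynomial in $t$, $1/t$ and $\ln t$ is asymptotic to $at^j(\ln t)^k$ with $a\ne0$. It cannot have arbitrarily large zeros, and it cannot decay faster than every power. Now the logistic function, $\tanh t$, $e^{-t^2}$ and $\ln(1+e^t)$ each differ from a polynomial, at either end of the axis, by a non-zero rapidly decreasing function. Hence these functions, and $\sin t$, give $\mathcal G_{\sigma(p)}=C(\mathbb R^d)$ for every non-degenerate $p$. They also give $\mathcal M_{\sigma(p)}=C(\mathbb R^d)$ for every $p$ depending on all its variables.

The sigmoid $t/(1+|t|)$ separates the two models. It fails the condition in (a), but satisfies the condition in (b) with $q(t)=t-1$.

We turn to the third question.

**Theorem 11.** *Let $p$ be non-composite and depend on all its variables. There is a $\sigma\in C(\mathbb R)$ that is not a polynomial on the range of $p$ and has $\mathcal M_{\sigma(p)}\ne C(\mathbb R^d)$ if and only if, for some $c\in\mathbb R$, one of the following holds with real polynomial factors.*

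(i) *$p-c$ is a product of polynomials each of which omits a variable.*

(ii) *$p-c=AG^m$, where $m\ge3$ and $A$ omits a variable.*

(iii) *$\pm(p-c)=AG^2$, where $A$ is somewhere positive and omits the variables in a non-empty set $U$, and $D^U\operatorname{sgn}G=0$ on $\{A>0\}$.*

(iv) *$p-c$ changes sign and $D^{[d]}\operatorname{sgn}(p-c)=0$.*

*Proof.* (⇐) In the four cases take, respectively,
$$\sigma(t)=(t-c)\ln|t-c|,\qquad|t-c|^{2/m},\qquad(\pm(t-c))_+^{1/2},\qquad|t-c|.$$
In the first case $\sigma(p)$ is a sum of functions each polynomial in some variable. In the others it equals $|A|^{2/m}G^2$, $A_+^{1/2}G\operatorname{sgn}G$ or $(p-c)\operatorname{sgn}(p-c)$. Lemma 7(b) gives $\sigma(p)\in Q_{[d]}$ each time.

(⇒) Take $h=p-c$, normalized as in Section 4, and suppose that (iv) never holds. By Proposition 9, all the step functions in (9) are constant on each side of $0$, and $\mathcal E_{0,0}$ consists of constants. Since $\sigma$ is not a polynomial on the range of $p$, some $\mathcal E_{\alpha,k}$ with $(\alpha,k)\ne(0,0)$ is non-zero.

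If $k\ge1$, then no $S_i$ equals $[d]$, which is (i). If $k=0$, let $m\ge2$ be the denominator of $\alpha$. Then $h=AG^m$, where $A=\pm\prod_{m\nmid e_i}F_i^{e_i}$ omits the variables in the non-empty set $U=[d]\setminus T_\alpha$. For $m\ge3$ this is (ii). For $m=2$ we have $G=G_\alpha$, and (8) gives (iii). ∎

The units considered so far have no threshold outside $p$. A single fixed threshold is enough to restore the criterion of [9].

**Corollary 12.** *Let $p$ be non-composite, depend on all its variables, and have range $\mathbb R$. If $\sigma\in C(\mathbb R)$ is not a polynomial, then $\mathcal M_{\sigma(p+\theta)}=C(\mathbb R^d)$ for every real $\theta$, with at most one exception.*

*Proof.* We may assume that $p=h$ is normalized as in Section 4. Suppose $\theta_1\ne\theta_2$ are both exceptions. By Theorem 6 and Remark 1, $\sigma$ is piecewise polynomial. So both expansions (9) contain only terms with $\alpha=k=0$. By Proposition 9(c), any knot of $\sigma$ equals both $b+\theta_1$ and $b+\theta_2$. Hence there is no knot. ∎

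In the examples we use two simple observations. A polynomial with a simple factor and a connected complex zero set is non-composite, since the outer polynomial in a decomposition could have only one root. If $h$ is non-composite and homogeneous, then (F1) and scaling show that $h-t$ is irreducible for every $t\ne0$.

**Example 1.** Let $p=x_1\cdots x_d$. Only $\alpha=0$ occurs. There is no point $b$, because $D^{[d]}\operatorname{sgn}p$ is a non-zero point mass. For $k<d$ all the sets $U$ are non-empty, so $\mathcal E_{0,k}$ consists of the constants. The exceptional $\sigma$ are therefore the continuous combinations of the functions $t^j(\ln|t|)^k$ with $k<d$. This recovers [11, Theorem 10].

**Example 2.** Let $d\ge3$, and let $p=V_d=\prod_{i<j}(x_j-x_i)$. Again only $\alpha=0$ occurs. The sets $U$ are the complements of unions of $k$ pairs, and all of them are non-empty exactly when $2k<d$. The only possible jump is at $0$.

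Suppose $U\ne[d]$ or $d$ is even. Then $U$ can be covered by disjoint pairs, each of which meets $U$. Near a point where just these pairs of coordinates coincide, $\operatorname{sgn}V_d$ is, up to sign, the product of the corresponding functions $\operatorname{sgn}(x_j-x_i)$. Hence $D^U\operatorname{sgn}V_d\ne0$. For odd $d$, on the other hand,
$$\operatorname{sgn}V_d(x)=\sum_{i=1}^d(-1)^{i-1}\operatorname{sgn}V_{d-1}(x_1,\dots,\widehat{x_i},\dots,x_d),$$
since both sides are alternating and equal $1$ when $x_1<\dots<x_d$.

The exceptional functions are thus exactly
$$\sigma(t)=u_0(t)+v(t)|t|+\sum_{1\le k<d/2}t\,u_k(t)(\ln|t|)^k,$$
where $u_k$ and $v$ are polynomials, and $v=0$ if $d$ is even. In particular, the rectifier $\max(t,0)$ gives density in this model if and only if $d$ is even.

**Example 3.** The centre $0$ and the jump point $b$ can both be present and be distinct. Let
$$p=(1+x^2)(1+x+xy^2)^3.$$
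The second factor involves both variables, so no logarithms occur. For $x>0$ we have $p>1$, and for $x<0$ we have $p\le(1+x^2)(1+x)^3<1$. Thus $b=1$, and $\mathcal E_{0,0}$ is spanned by $1$ and $\operatorname{sgn}(t-1)$. For $\alpha=1/3$ and $\alpha=2/3$, condition (8) gives $\mathcal E_{\alpha,0}=(\operatorname{sgn}t)^{3\alpha}\mathcal E_{0,0}$. So $\sigma$ is exceptional exactly when $\sigma(t^3)$ is a polynomial on each side of $t=1$.

For scalar dilations, Theorem 2 gives a necessary condition for each non-degenerate $p$, and Theorem 10(b) determines the exceptions as $p$ varies. We have not determined which of the functions (2) occur for an individual $p$ in that model. The determinant in the proof of Theorem 10 shows that the answer involves more than factorizations and signs.
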